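# Recovering Parisi's order parameter from the local stabilities of the McCulloch–Pitts neuron at positive temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distribution $\rho$ of the local stabilities of a simple perceptron can be measured on one synaptic vector. Parisi's order parameter function $x(q)$ describes pairs of vectors, averaged over the patterns. The Parisi solution produces $\rho$ from $x(q)$, and we ask whether this step loses information. Let the temperature be positive, and let the error measure be piecewise analytic, constant near $+\infty$ and near $-\infty$, and not even. We prove that two overlap distributions with supports in $(0,1)$ coincide as soon as their $\rho$-s agree on an interval, whatever their type of replica symmetry breaking. For even, non-constant error measures of this class the same holds among piecewise analytic $x(q)$. For the error-counting potential, equal $\rho$-s imply equal overlap distributions provided that one of the two is regular, meaning that its support avoids $0$ and does not accumulate at $1$. We then consider the error-counting neuron with Gaussian patterns, any prior on the sphere, and the usual Ghirlanda–Guerra perturbation. Its overlap distribution converges to a regular limit if and only if the best fit to the histogram of a single Gibbs sample converges to that limit. For the uniform spherical prior regularity is automatic, so the fit is consistent at all positive loads and temperatures.

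*Keywords: neural networks, local stabilities, replica symmetry breaking, inverse problems*

## I. Introduction and Overview

### A. Introduction

Györgyi's review [1] describes the equilibrium of a McCulloch–Pitts neuron by an order parameter function (OPF) $x(q)$, the cumulative distribution of the overlap of two synaptic vectors. Given the error measure $V$ and the inverse temperature $\beta$, one solves Parisi's partial differential equation (PDE) backwards and Sompolinsky's forwards:

$$\partial_q\varphi=-\tfrac12\partial_y^2\varphi-\tfrac12x\,(\partial_y\varphi)^2,\qquad \varphi(1,y)=-\beta V(y),\tag{1.1}$$

$$\partial_qP=\tfrac12\partial_y^2P-x\,\partial_y(P\,\partial_y\varphi),\qquad P(0,y)=\delta(y).\tag{1.2}$$

The density of the local stabilities is then $\rho(y)=P(1,y)$. The number of patterns and the prior distribution of the synapses enter only through $x(q)$.

In Ref. [1] a simulated histogram of stabilities is used to decide between finite and continuous replica symmetry breaking (RSB). The criterion is the behavior of $\rho$ at the edge of a gap, and this gap exists only at zero temperature. It is natural to ask how much such a histogram contains in general. *Does $\rho$ determine $x(q)$?*

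There are reasons for doubt. The histogram involves one replica and is self-averaging, while the overlap involves two replicas and its distribution fluctuates between samples. Moreover, in the solvable case $\beta V=y^2/2\sigma$ of Ref. [1], Sec. VI D, the answer is no. There $\rho$ is a centered Gaussian and retains a single number about $x(q)$. We shall prove that the answer is yes, under conditions on the support of the overlaps, for a class of bounded potentials. The class contains the error counting of Gardner and Derrida [2], the reversed wedge, and the perceptron and adatron potentials truncated at any height.

The direct problem has a long history. Stability distributions were calculated in Refs. [3,4], with one step of RSB in Ref. [5], and with continuous RSB in Refs. [1,6]. For the Sherrington–Kirkpatrick (SK) model the local field distribution was obtained in Refs. [7,8], and Kabashima [9] recently used it to test the Parisi solution against the replica symmetric one numerically. Panchenko [10] and Auffinger and Jagannath [11] proved that in perturbed or generic spin glasses the overlap distribution determines the laws of spins and fields. Variational formulas for perceptron free energies have now been established as well [12], but we shall not need them.

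In the opposite direction, Franz, Mézard, Parisi, and Peliti [13] argued that $x(q)$ can be read off from correlation and response during aging. That method needs a dynamics and an applied field. We know of no earlier result recovering $x(q)$ from a static, one-replica distribution.

Our proof uses the far tails of $\rho$. To leading order a tail is a linear transform of the overlap distribution, somewhat as in Simon's approach to inverse spectral theory [14]. This does not suffice, because a change of $x(q)$ at small $q$ can be masked by the nonlinear effect of a change at large $q$. However, ultrametricity shows that only one nonlinear term is large enough to do so. Since $\rho$ has two tails, the linear term can be eliminated between them. The remaining equation is settled by a support theorem for Laplace integrals.

### B. Overview

Section II introduces the model and states the results. Section III compares the tails that belong to two OPF-s, and Section IV derives uniqueness. Section V sharpens the result for error counting, and Section VI applies it to the finite neuron. Two analytic lemmas are proved in the Appendixes.

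## II. Stabilities and Overlaps

### A. The model

Throughout, $0<\beta<\infty$ and $f=e^{-\beta V}$. We write $G$ for the standard Gaussian density and $H(w)=\int_w^\infty G$. A function is *piecewise analytic* if it consists of finitely many pieces, each analytic in a neighborhood of its closed interval. Values at the break points are ignored. We call $V$ *admissible* if it is piecewise analytic, constant near $+\infty$ and near $-\infty$, and not constant altogether.

Let $w_N$ be any probability measure on the sphere $|\boldsymbol J|^2=N$. Let $\boldsymbol S^1,\dots,\boldsymbol S^M$ be independent standard Gaussian patterns, with $M/N\to\alpha\in(0,\infty)$. The desired outputs are absorbed into the patterns. Stabilities and overlaps are

$$\Delta^i=\boldsymbol J\cdot\boldsymbol S^i/\sqrt N,\qquad q_{ab}=\boldsymbol J_a\cdot\boldsymbol J_b/N .$$

The thermal average $\langle\cdots\rangle_{\rm th}$ is taken with a weight proportional to

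$$w_N(d\boldsymbol J)\,\exp\Big(N^{1/3}\sum_{n\ge1}2^{-n}t_{n}\,\mathcal H_n(\boldsymbol J)\Big)\prod_{i=1}^Mf(\Delta^i).\tag{2.1}$$

The exponential is the standard Ghirlanda–Guerra perturbation. The $\mathcal H_n$ are independent centered Gaussian fields with covariance $q^n$, and the numbers $t_n\in[1,2]$, which depend on $N$, are chosen in Section VI. The perturbation changes the free energy per synapse by $o(1)$.

We denote by $\mu_N$ the law of $q_{01}$ under $\mathbb E\langle\cdots\rangle_{\rm th}$. The histogram of *one* vector drawn from (2.1), for *one* set of patterns, is $\hat\rho_N=M^{-1}\sum_i\delta_{\Delta^i}$.

### B. The stability distribution of an OPF

Let $\mu$ be a probability measure on $[0,1]$, with OPF $x(q)=\mu([0,q])$ and quantile function $Q$. The probabilistic form of Parisi's ansatz is the *Ruelle array* [15,16],

$$q_{aa}=1,\qquad q_{ab}=Q(U_{ab}),\qquad a\ne b,\quad a,b=0,1,2,\dots$$

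Here $-\ln U_{ab}$ is the time at which $a$ and $b$ merge in the Bolthausen–Sznitman coalescent. The array $U$ is exchangeable and has the following properties.

* Each $U_{ab}$ is uniform on $[0,1]$. Among $U_{ab},U_{ac},U_{bc}$ the two smallest are equal (ultrametricity).
* On the event $U_{01}<U_{12}$, the pair $(U_{01},U_{12})$ has density $\frac12$.
* All $U_{ab}$ among $n$ replicas are smaller than $u$ with probability $u^{n-1}$.

By ultrametricity, $q_{ab}>s$ is an equivalence relation for each $s<1$. Integration over $s$ gives, as quadratic forms,

$$(q_{ab})\ \ge\ (1-q_+)\,\mathsf I\qquad\text{if }\operatorname{supp}\mu\subset[0,q_+].\tag{2.2}$$

Given the array, let $(y_a)$ be centered Gaussian with covariance $q_{ab}$. We write $\langle X_a\rangle=\lim n^{-1}\sum_{a=1}^nX_a$. For the bounded exchangeable sequences below this limit exists almost surely, and the expectation of a product of such averages is obtained by giving each factor its own replica index. We define the density $\rho_\mu$ by

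$$\int u(y)\rho_\mu(y)\,dy=\mathbb E\,\frac{u(y_0)f(y_0)}{\langle f(y_a)\rangle}.\tag{2.3}$$

For finitely supported $\mu$, the cascade recursion [16] gives $\mathbb E\ln\langle f(y_a)\rangle=\varphi(0,0)$. Its variation with respect to the initial condition of (1.1) shows that $\rho_\mu=P(1,\cdot)$.

We shall repeatedly use the uniformly convergent series

$$\frac1{\langle f\rangle}=\frac1{\max f}\sum_{j\ge0}\Big\langle1-\frac f{\max f}\Big\rangle^j .\tag{2.4}$$

When it is inserted in (2.3), each term involves finitely many replicas and is continuous in their overlaps. Hence $\mu\mapsto\rho_\mu$ is weakly continuous. Thus (2.3) is the unique continuous extension of the finite RSB solution of (1.1) and (1.2) to all OPF-s. Discontinuities of $V$ need no special treatment.

### C. Main results

**Theorem 1.** *Let $V$ be admissible, and let $\mu,\mu'$ have supports in the open interval $(0,1)$. Suppose that $\rho_\mu=\rho_{\mu'}$ on some interval. If $V$ is not even, then $\mu=\mu'$. If $V$ is even, the same holds provided that both OPF-s are piecewise analytic.*

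For error counting, one of the two measures can be arbitrary. We call $\mu$ *regular* if $0\notin\operatorname{supp}\mu$ and $1$ is not an accumulation point of $\operatorname{supp}\mu$. An isolated atom at $1$, as predicted for Ising synapses, is allowed.

**Theorem 2.** *Let $V(y)=\theta(\kappa-y)$, $\kappa\in\mathbb R$. If $\mu$ is regular, $\mu'$ is any probability measure on $[0,1]$, and $\rho_\mu=\rho_{\mu'}$, then $\mu=\mu'$.*

In particular, at no positive temperature can a finite RSB ansatz reproduce the stabilities of a regular state with continuous RSB.

Let $d$ be the bounded Lipschitz distance. Let $\hat\mu_N$ be a measurable minimizer of $d(\rho_\mu,\hat\rho_N)$ over all probability measures $\mu$ on $[0,1]$. This fit uses neither $\alpha$ nor the prior.

**Theorem 3.** *Let $V(y)=\theta(\kappa-y)$, $\kappa\in\mathbb R$, in the perturbed model (2.1).*

*(a) For any priors $w_N$ and any regular $\mu$, the following are equivalent: (i) $\mu_N\to\mu$; (ii) $\hat\rho_N\to\rho_\mu$ in probability; (iii) $\hat\mu_N\to\mu$ in probability.*

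*(b) If $w_N$ is uniform on the sphere, then all limit points of $\mu_N$ are regular, and $d(\hat\mu_N,\mu_N)\to0$ in probability.*

## III. The Two Tails

### A. Laplace transform

We treat the two tails together by setting

$$f_\sigma(y)=\frac{f(\sigma y)}{f(\sigma\infty)}=1+g_\sigma(y),\qquad g_\sigma(y)=\gamma_\sigma\big((y,\infty)\big),\qquad\sigma=\pm .$$

The $\gamma_\sigma$ are nonzero signed measures with compact support, so $g_\sigma$ vanishes for large $y$. If $\gamma_+=\gamma_-$, then $f(y)=Cf(-y)$, whence $C=1$ and $V$ is even.

The weight $e^{zy_0-z^2/2}$ shifts each $y_a$ by $zq_{0a}$. Therefore (2.3) gives

$$B_\sigma(z):=f(\sigma\infty)\int\frac{\rho_\mu(y)}{f(y)}\,e^{\sigma zy-z^2/2}\,dy=\mathbb E\,\frac1{1+A},\tag{3.1}$$

$$A=\langle g_\sigma(\zeta_a)\rangle,\qquad\zeta_a=y_a+zq_{0a}.$$

### B. Comparison of two OPF-s

Let $\mu\ne\mu'$ have supports in $(0,1)$. Put $\nu=\mu-\mu'$ and $\delta x=x-x'$. Let $[q_-,q_+]$ be the convex hull of the two supports, and $[l,h]$ that of $\operatorname{supp}\nu$. We use the variable $v=(1+s)/2$, with values $v_l,v_h$ at $s=l,h$, and define

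$$\lambda=\min\big(l^2,\ q_-^2/v_h\big).\tag{3.2}$$

A function of $z\ge0$ is called *negligible* if it is $O(e^{-\lambda'z^2/2})$ for some $\lambda'>\lambda$.

Let $W_\sigma(s,w)=\mathbb E\,g_\sigma(w+y)g_\sigma(w+y')$, where $y,y'$ are standard Gaussians with correlation $s$. This is a shifted version of the function $W$ that governs the high temperature limit in Ref. [1]. Its derivative is

$$\partial_sW_\sigma=\iint\frac{\gamma_\sigma(dk)\gamma_\sigma(dk')}{2\pi\sqrt{1-s^2}}\exp\Big[-\frac{(k-k')^2}{8(1-v)}-\frac{\big(w-\frac{k+k'}2\big)^2}{2v}\Big].\tag{3.3}$$

**Lemma 1.** *For $\sigma=\pm$, the function $B_\sigma-B'_\sigma+L_\sigma+K_\sigma$ is negligible, where*

$$L_\sigma(z)=\int\nu(dq)\int\gamma_\sigma(dk)\,H(qz-k),$$

$$K_\sigma(z)=\frac12\int_{q<l}\mu(dq)\int_l^hds\;\delta x(s)\,\partial_sW_\sigma(s,qz).$$

*Proof.* We omit $\sigma$ and write

$$\frac1{1+A}=1-A+A^2-\frac{A^3}{1+A}.$$

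The difference of $\mathbb EA$ between $\mu$ and $\mu'$ is exactly $L$. After (2.4) is applied to the last term, all other contributions have the form

$$\Pi_n=\mathbb E\prod_{a=1}^ng_a(\zeta_a),\qquad n\ge2.$$

Here $g_a=g$ for $a\le3$, while for $a>3$ we have $g_a=1-f_\sigma/\max f_\sigma$, which is bounded by some $\vartheta<1$.

Fix $U$ and interpolate the overlaps by $Q_t=tQ+(1-t)Q'$. The array stays ultrametric, has off-diagonal entries in $[q_-,q_+]$, and obeys (2.2). The functions $Q$ and $Q'$ differ only where both lie in $[l,h]$. So an overlap depends on $t$ only if it lies in $[l,h]$.

Differentiating the Gaussian density and integrating by parts, we obtain at fixed $U$

$$\begin{aligned}\frac{d\Pi_n}{dt}={}&\sum_az\,\dot q_{0a}\int dg_a(k)\,p_a(k)\;\mathbb E\Big[\prod_{b\ne a}g_b(\zeta_b)\,\Big|\,\zeta_a=k\Big]\\&+\sum_{a<b}\dot q_{ab}\iint dg_a(k)\,dg_b(k')\,p_{ab}(k,k')\;\mathbb E\Big[\prod_{c\ne a,b}g_c(\zeta_c)\,\Big|\,\zeta_a=k,\zeta_b=k'\Big].\end{aligned}\tag{3.4}$$

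Here $p_a$ and $p_{ab}$ are marginal densities, and $k,k'$ range over a fixed compact set. Put $\epsilon=q_-(1-q_+)>0$. All bounds below are uniform in $U$, $t$, and $n$. We use the fact that a Gaussian $\zeta$ with variance at most $1$ and mean at least $\epsilon z/2-O(1)$ satisfies

$$\mathbb E|g(\zeta)|\le e^{-\epsilon^2z^2/8+O(z)}.\tag{3.5}$$

*Terms of the first sum.* Here $q_{0a}\ge l$, so $p_a\le e^{-l^2z^2/2+O(z)}$. Choose $b\le3$ with $b\ne a$. The conditional mean of $\zeta_b$ is $z(q_{0b}-q_{0a}q_{ab})+O(1)$. Since $q_{0b}\ge\min(q_{0a},q_{ab})$, the coefficient of $z$ is at least $\epsilon$. By (3.5) the term is negligible.

*Terms of the second sum with $q_{0a},q_{0b}\ge l$.* Here $s=q_{ab}\le h$, so $p_{ab}\le e^{-l^2z^2/2v_h+O(z)}$. This is negligible because $v_h<1$.

*Other terms of the second sum.* Now $\min(q_{0a},q_{0b})<l\le s$, which forces $q_{0a}=q_{0b}=:q$. Then

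$$p_{ab}\le e^{-q_-^2z^2/2v_h+O(z)}\le e^{-\lambda z^2/2+O(z)}.$$

If $n\ge3$, choose $c\le3$ different from $a$ and $b$. The conditional mean of $\zeta_c$ is

$$z\Big[q_{0c}-q\,\frac{q_{ac}+q_{bc}}{1+s}\Big]+O(1).$$

If $q_{0c}\ge q$, we use $q_{ac}+q_{bc}\le s+q_+$ and find that the bracket is at least $q(1-q_+)/(1+s)$. If $q_{0c}<q$, then $q_{ac}=q_{bc}=q_{0c}$, and the bracket equals $q_{0c}(1+s-2q)/(1+s)$. In both cases it is at least $\epsilon/2$, so the term is negligible by (3.5).

There are at most $n^2$ terms in (3.4), and each carries a further factor $O(\vartheta^n)$. Hence the sum over all $n\ge3$ is negligible.

What survives is the term $n=2$ on the event $q_{01}=q_{02}<l\le q_{12}\le h$. There $q_{01}$ does not depend on $t$, and the $t$-integral equals

$$W\big(Q(U_{12}),zq_{01}\big)-W\big(Q'(U_{12}),zq_{01}\big).$$

Averaging over $(U_{01},U_{12})$ with density $\frac12$ gives $\frac12\int_{q<l}\mu(dq)\int\nu(ds)\,W(s,qz)$. By partial integration in $s$ this is $-K$. ∎

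## IV. Recovery of the Order Parameter

We now prove Theorem 1. By (2.2), $y_0$ contains a Gaussian summand of variance $1-q_+$ that is independent of everything else in (2.3). So $\rho_\mu/f$ is a Gaussian convolution and is real analytic. Agreement on an interval therefore implies agreement everywhere.

Suppose that $\rho_\mu=\rho_{\mu'}$ but $\mu\ne\mu'$. By Lemma 1,

$$L_\sigma+K_\sigma\quad\text{is negligible for }\sigma=\pm.\tag{4.1}$$

### A. Mellin transform

Introduce

$$\Omega(p,k)=\int_0^\infty w^{p-1}e^{-(w-k)^2/2}dw,\qquad\mathcal L[\gamma](p)=\frac1p\int\gamma(dk)\,\Omega(p+1,k),$$

$$\mathcal K[\gamma,\gamma'](v,p)=\iint\gamma(dk)\gamma'(dk')\,e^{-\frac{(k-k')^2}{8(1-v)}}\;\Omega\Big(p,\frac{k+k'}{2\sqrt v}\Big).$$

We abbreviate $\mathcal L_\sigma=\mathcal L[\gamma_\sigma]$ and $\mathcal K_\sigma=\mathcal K[\gamma_\sigma,\gamma_\sigma]$. Let also

$$\tilde\nu(p)=\int q^{-p}\nu(dq),\qquad\tilde\mu(p)=\int_{q<l}q^{-p}\mu(dq).$$

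By (3.3), the Mellin transforms $\int_0^\infty z^{p-1}(\cdots)\,dz$ of $L_\sigma$ and $K_\sigma$ are

$$\frac{\tilde\nu(p)\,\mathcal L_\sigma(p)}{\sqrt{2\pi}}\qquad\text{and}\qquad\frac{\tilde\mu(p)}{4\pi}\int_l^hv^{p/2}\,\mathcal K_\sigma(v,p)\,\frac{\delta x(s)\,ds}{\sqrt{1-s^2}}.\tag{4.2}$$

For real $p\to\infty$, the transform of a negligible function is $O(\Omega(p,0)\lambda'^{-p/2})$ with some $\lambda'>\lambda$. Appendix A proves the following asymptotics.

**Lemma 2.** *Let $p\to\infty$ with $|\arg p|\le\pi/4$. Then $|\mathcal L_\sigma(p)/\Omega(p,0)|=e^{O(\sqrt{|p|})}$. Uniformly for $v$ in $[v_l,v_h]$ and in a small complex disc around $v_h$,*

$$\frac{\mathcal K_\sigma}{\mathcal L_\sigma}\sim c\,(4v)^j\,p^{(1-j)/2}\exp\Big[k\sqrt p\,\big(v^{-1/2}-1\big)-\frac{k^2}4\big(v^{-1}-1\big)\Big].\tag{4.3}$$

*Here $k=\max\operatorname{supp}\gamma_\sigma$, and the real number $c\ne0$ and the integer $j\ge0$ also depend on $\sigma$. If $V$ is not even, then uniformly on such a disc*

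$$\mathcal A(v,p):=\frac{\mathcal K_+}{\mathcal L_+}-\frac{\mathcal K_-}{\mathcal L_-}\sim E(v)\,p^{b}\,e^{\omega(v)\sqrt p},\tag{4.4}$$

*where $b$ is real, $E$ and $\omega$ are holomorphic, and $E$ has no zeros.*

We also need a classical fact (apply Ref. [14], Appendix 2, to the distribution function).

**(F)** If $\tau$ is a finite signed measure with compact support in $[0,\infty)$ and $0\in\operatorname{supp}\tau$, then $\hat\tau(p)=\int e^{-pu}\tau(du)$ does not decay exponentially as $p\to+\infty$.

Appendix B shows that this survives the insertion of an amplitude like (4.4). No smoothness or sign condition on $\tau$ is needed, which is why Theorem 1 covers arbitrary patterns of RSB.

**Lemma 3.** *Let $a(u,p)$ be holomorphic for $|u|<\delta$, $|\arg p|\le\pi/4$, $|p|$ large. Suppose that $a(u,p)\sim E(u)p^be^{\omega(u)\sqrt p}$ uniformly, with $E$, $1/E$, and $\omega'$ holomorphic and bounded. Let $\tau$ be a finite signed measure on $[0,\delta/8]$ with $0\in\operatorname{supp}\tau$. Then*

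$$I(p)=\int e^{-pu}a(u,p)\,\tau(du)$$

*does not decay exponentially as $p\to+\infty$.*

### B. Elimination of the linear term

Suppose first that $l^2<q_-^2/v_h$, so that $\lambda=l^2$. By (3.3), $K_\sigma$ is negligible, and by (4.1) so is $L_\sigma$. Then (4.2) and Lemma 2 show that

$$l^p\,\tilde\nu(p)=\int e^{-p\ln(q/l)}\,\nu(dq)$$

decays exponentially. This contradicts (F), since $l\in\operatorname{supp}\nu$.

We are left with $\lambda=q_-^2/v_h\le l^2$. Then $q_-<l$. As the two measures agree below $l$, the point $q_-$ lies in $\operatorname{supp}\mu$. Positivity of $\mu$ gives

$$\tilde\mu(p)=q_-^{-p}\,e^{o(p)},\qquad p\to+\infty.\tag{4.5}$$

Dividing the transform of (4.1) by $\mathcal L_\sigma/\sqrt{2\pi}$, we get for some $\lambda'>\lambda$

$$\tilde\nu(p)+\frac{\tilde\mu(p)}{\sqrt{8\pi}}\int_l^hv^{p/2}\,\frac{\mathcal K_\sigma}{\mathcal L_\sigma}\,\frac{\delta x(s)\,ds}{\sqrt{1-s^2}}=O\big(\lambda'^{-p/2}\big).\tag{4.6}$$

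The first term is the same for both tails. Let $V$ be not even, and subtract the two equations. With (4.5) we find that

$$\int_l^h\Big(\frac v{v_h}\Big)^{p/2}\mathcal A(v,p)\,\frac{\delta x(s)\,ds}{\sqrt{1-s^2}}\tag{4.7}$$

decays exponentially.

Put $u=\frac12\ln(v_h/v)$, and let $\tau$ be the image of $\delta x(s)\,ds/\sqrt{1-s^2}$. The right-continuous function $\delta x$ vanishes on $[h,1]$, and $h\in\operatorname{supp}\nu$. So $\delta x$ cannot vanish almost everywhere on a left neighborhood of $h$, which means that $0\in\operatorname{supp}\tau$.

For small $\delta$, the amplitude $\mathcal A$ satisfies the assumptions of Lemma 3 in the variable $u$. The part of (4.7) with $u>\delta/8$ is exponentially small by (4.3). The rest of (4.7) must then be exponentially small too, which contradicts Lemma 3. This proves Theorem 1 for $V$ not even.

### C. Even error measures

If $V$ is even, the two tails give the same equation. The support of $\gamma_+$ is then symmetric and different from $\{0\}$, so $k>0$ in (4.3).

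Let $x$ and $x'$ be piecewise analytic. Then $x(q)$ is at least a power of $q-q_-$ to the right of $q_-$, so $\tilde\mu(p)\ge p^{-C}q_-^{-p}$ for large $p$. Likewise, $\delta x(s)$ is asymptotic to a nonzero multiple of a power of $h-s$ as $s\uparrow h$.

The integrand in (4.6) therefore has one sign near $h$, and the remainder of the integral is exponentially smaller than $v_h^{p/2}$. Keeping only $1/p<h-s<2/p$, we see that the second term of (4.6) has modulus at least

$$\lambda^{-p/2}\,p^{-C'}\exp\big[k\sqrt p\,(v_h^{-1/2}-1)\big].$$

But $|\tilde\nu(p)|\le2l^{-p}\le2\lambda^{-p/2}$, so (4.6) is impossible. Theorem 1 is proved. ∎

## V. The Error-Counting Potential

We turn to Theorem 2, where $V(y)=\theta(\kappa-y)$ and the support of $\mu'$ may reach $0$ or $1$.

### A. An atom at $q=1$

Let $m=\mu([0,1))$. If $m>0$, write $\mu=m\bar\mu+(1-m)\delta_1$. Then $x=m\bar x$ on $[0,1)$, so $m\varphi$ solves (1.1) with OPF $\bar x$ and inverse temperature $m\beta$. The drift in (1.2) is unchanged. Hence

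$$\rho_{\mu}^{\beta}=\rho_{\bar\mu}^{m\beta},\tag{5.1}$$

first for finitely supported measures, and then in general by continuity.

For a measure without an atom at $1$, the function

$$\rho(y)/f(y)=G(y)\,\mathbb E\big[\langle f\rangle^{-1}\,\big|\,y_0=y\big]$$

is positive and continuous. Indeed, given $y_0=y$, each $y_a$ is a nondegenerate Gaussian with mean $q_{0a}y$, so each term of (2.4) is continuous in $y$.

By (5.1), $\rho_\mu$ thus jumps at $\kappa$ by the factor $e^{m\beta}$. This also holds for $m=0$, when $\rho_\mu=G$. So $\rho_\mu=\rho_{\mu'}$ implies $m=m'$. If $m=0$ we are done. Otherwise (5.1) allows us to assume that neither measure has an atom at $1$. The support of the regular measure $\mu$ then has convex hull $[q_-,q_+]\subset(0,1)$.

### B. The ends of the support

In (3.1) we now have $A=c_\sigma Y$, with

$$c_\sigma=e^{-\sigma\beta}-1,\qquad Y=\langle\theta(\sigma\kappa-\zeta_a)\rangle\in[0,1].$$

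Up to bounded positive factors, $B_+(z)-1$ equals $\mathbb EY=\int\mu(dq)H(qz-\kappa)$. Hence

$$q_-^2=-\lim_{z\to\infty}\frac2{z^2}\ln\big(B_+(z)-1\big).$$

The same formula holds for $\mu'$, so its support also begins at $q_->0$.

Suppose that $1\in\operatorname{supp}\mu'$. For small $\epsilon$, the event $q_{01}=q_{02}\le q_-+\epsilon$, $q_{12}\ge1-\epsilon$ then has positive probability under $\mu'$. Two standard Gaussians with correlation $s\ge0$ are both below $-w$ with probability $e^{-w^2/(1+s)+o(w^2)}$, and this probability increases with $s$. Consequently

$$\mathbb E'Y^2\ge e^{-q_-^2z^2/2-o(z^2)},\qquad\text{whereas}\qquad\mathbb EY^2\le e^{-q_-^2z^2/(1+q_+)+O(z)}.\tag{5.2}$$

The equality $B_\sigma=B'_\sigma$ reads

$$c_\sigma\int\nu(dq)\,H(qz-\sigma\kappa)=c_\sigma^2\Big[\mathbb E\frac{Y^2}{1+c_\sigma Y}-\mathbb E'\frac{Y^2}{1+c_\sigma Y}\Big].$$

The right-hand side is bounded, and by (5.2) it is below $-e^{-z^2}$ for large $z$. Its Mellin transform is therefore negative for large $p$. Thus $c_\sigma\tilde\nu(p)<0$ for both values of $\sigma$, which is impossible because $c_+<0<c_-$.

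Hence $\operatorname{supp}\mu'\subset(0,1)$, and Theorem 1 gives $\mu=\mu'$. ∎

## VI. The Finite Neuron

### A. From overlaps to the histogram

This direction is a standard cavity argument, in the spirit of Refs. [10,11]. It uses two known results.

The first concerns the perturbation in (2.1). If the fluctuations of the log-partition function are $o(N^{2/3})$ in $L^1$, uniformly in bounded $t_n$-s, then the $t_n$ can be chosen so that the Ghirlanda–Guerra identities hold in the limit. This is shown in Ref. [16], Sec. 3.2, by a proof that needs of the configuration space only $q_{aa}=1$. By Talagrand's positivity principle and Panchenko's ultrametricity theorem [16,17], every subsequential limit of the overlap array is then a Ruelle array. In our case the variance is $O(N)$, by bounded differences in the patterns and Gaussian concentration in the perturbation. We fix the $t_n$ by applying this result to the system with $M-2$ patterns.

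The second is the invariance of the cascades under tilting (Ref. [15] and Ref. [16], Ch. 4). Let $(y'_a)$ be a copy of $(y_a)$, independent given the array, and let $F_a=f(y_a)f(y'_a)$. For bounded continuous $\psi,u,u'$,

$$\mathbb E\,\frac{\psi(q_{01})F_0F_1}{\langle F_a\rangle^2}=\int\psi\,d\mu,\qquad\mathbb E\,\frac{u(y_0)u'(y_0')F_0}{\langle F_a\rangle}=\int u\rho_\mu\int u'\rho_\mu .\tag{6.1}$$

For finitely supported $\mu$, these identities express that tilting preserves the law of the cascade and replaces the Gaussian increments by a Markov chain, whose kernels factorize when the tilt is a product. They extend to all $\mu$ by (2.4) and continuity.

**Lemma 4.** *Along any subsequence with $\mu_N\to\mu$, the measure $\mu$ lives on $[0,1]$ and $\hat\rho_N\to\rho_\mu$ in probability.*

*Proof.* Pass to a further subsequence on which the overlaps of the system with $M-2$ patterns converge to a Ruelle array, with parameter $\mu''$. The last two patterns tilt this system by $f(\Delta^{M-1})f(\Delta^M)$. Given the replicas of the smaller system, these stabilities form two independent Gaussian families with covariance $q_{ab}$.

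Expand the normalization as in (2.4) and pass to the limit term by term. The first identity in (6.1) gives $\mu''=\mu$. The second gives

$$\mathbb E\big\langle u(\Delta^{M-1})\,u'(\Delta^M)\big\rangle_{\rm th}\to\int u\rho_\mu\int u'\rho_\mu .$$

By symmetry among the patterns, the mean of $\int u\,d\hat\rho_N$ tends to $\int u\rho_\mu$ and its variance tends to zero. ∎

### B. From the histogram to the overlaps

We prove Theorem 3(a). Lemma 4 shows that (i) implies (ii). By the definition of the fit, for every $\mu'$

$$d(\rho_{\hat\mu_N},\rho_{\mu'})\le2\,d(\hat\rho_N,\rho_{\mu'}).\tag{6.2}$$

By Theorem 2, continuity, and compactness, $d(\rho_{\mu'},\rho_\mu)$ is bounded away from zero when $\mu'$ stays outside a neighborhood of $\mu$. So (6.2) shows that (ii) implies (iii).

Assume (iii), and let $\mu'$ be a limit point of $\mu_N$. By Lemma 4 and (6.2), $\rho_{\hat\mu_N}\to\rho_{\mu'}$ along the corresponding subsequence. Hence $\rho_{\mu'}=\rho_\mu$, and $\mu'=\mu$ by Theorem 2. This proves (i).

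### C. Spherical synapses

Let $w_N$ be uniform, and let $\mu_N\to\mu$ along a subsequence. For Theorem 3(b) it suffices to show that $\operatorname{supp}\mu\subset(0,1)$, since part (a) applies along every such subsequence.

*The upper end.* Under the prior, an overlap above $s>0$ has probability $(1-s^2)^{N/2}e^{o(N)}$. The patterns change this by a factor of at most $e^{2\beta M}$. The perturbation contributes at most $e^{o(N)}$ with probability tending to one, by Markov's inequality in the numerator and Jensen's in the denominator. Hence

$$\max\operatorname{supp}\mu\le\big(1-e^{-4\alpha\beta}\big)^{1/2}<1 .$$

*The lower end.* Let $\langle\cdots\rangle'$ be the thermal average without one pattern, and let $\Delta_a$ be the stability of that pattern in replica $a$. For smooth increasing $f$ with values in $[e^{-\beta},1]$, Gaussian integration by parts gives

$$\mathbb E\,\frac{\langle\Delta f(\Delta)\rangle'}{\langle f(\Delta)\rangle'}=\mathbb E\,\frac{\langle(1-q_{01})f(\Delta_0)f'(\Delta_1)\rangle'}{\langle f(\Delta)\rangle'^{\,2}}\ \ge\ e^{-\beta}\,\mathbb E\langle1-q_{01}\rangle'\int f'G .$$

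Let $f$ tend to the step, and use $\langle1-q_{01}\rangle'\ge e^{-2\beta}\langle1-q_{01}\rangle_{\rm th}$. Since $\mathbb E\langle\Delta^2\rangle_{\rm th}\le e^\beta$, we may pass to the limit in $N$ and obtain

$$\bar\Delta:=\int y\,\rho_\mu(y)\,dy\ \ge\ e^{-3\beta}(1-e^{-\beta})\,G(\kappa)\int(1-q)\,\mu(dq)>0 .$$

The Hebb vector $\boldsymbol e=M^{-1/2}\sum_i\boldsymbol S^i$ satisfies $|\boldsymbol e|^2/N\to1$. By Lemma 4 and the same moment bound, $\boldsymbol J\cdot\boldsymbol e/N\to\sqrt\alpha\,\bar\Delta$ in probability. Apply the Cauchy–Schwarz inequality to $\boldsymbol e$ and the mean of $n$ replicas. It gives

$$n^{-2}\sum_{a,b=1}^nq_{ab}\ \ge\ \alpha\bar\Delta^2-o(1)$$

with probability tending to one. Removing two patterns changes probabilities only by a bounded factor. So $n^{-2}\sum q_{ab}\ge\alpha\bar\Delta^2$ holds almost surely in the Ruelle array of $\mu$.

In that array, all overlaps between $n$ distinct replicas are within $\epsilon$ of $\min\operatorname{supp}\mu$ with positive probability. Letting $n\to\infty$ and $\epsilon\to0$ gives $\min\operatorname{supp}\mu\ge\alpha\bar\Delta^2>0$. Theorem 3 is proved. ∎

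## VII. Conclusions and Outlook

Under the conditions of Theorems 1 and 2, the local stability distribution is an order parameter equivalent to $x(q)$. The inversion uses neither the stationarity condition nor the prior. For the perturbed spherical neuron with error counting, one typical synaptic vector therefore determines, asymptotically, the whole averaged overlap distribution.

We have proved uniqueness and consistency, but no rate. The argument uses exponentially small features of the tails, and it does not say how large $N$ must be for a useful reconstruction.

Several cases remain open. One is the ground state, where the overlaps accumulate at $q=1$. Another is that of even potentials with general OPF-s, where Section IV B shows only that a counterexample must satisfy $2q_-^2\le l^2(1+h)$. The most interesting is the SK model. Its initial condition $\ln\cosh\beta y$ approaches its asymptotes exponentially, so the Gaussian separation of scales behind Lemma 1 is absent.

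## Appendix A: Asymptotics of the amplitudes

We prove Lemma 2. Rotate the contour in $\Omega$ to $w=\sqrt p\,t$, $t>0$, which is allowed since $|\arg\sqrt p|\le\pi/8$. Then

$$\Omega(p,k)=p^{p/2}e^{-k^2/2}\int_0^\infty e^{p(\ln t-t^2/2)+k\sqrt p\,t}\,\frac{dt}t .$$

We have $\ln t-t^2/2\le-\frac12-\frac12(t-1)^2$ everywhere, and $\ln t-t^2/2=-\frac12-(t-1)^2+O(|t-1|^3)$ near $t=1$. Laplace's method gives, uniformly for bounded complex $k$,

$$\Omega(p,k)\sim\Omega(p,0)\,e^{k\sqrt p-k^2/4},\qquad\Omega(p+1,k)\sim\sqrt p\;\Omega(p,k).\tag{A1}$$

Any nonzero linear combination $\gamma$ of $\gamma_\pm$ consists of finitely many atoms and a piecewise analytic density with compact support. We define its *edge* $(k,j,c)$ as follows. Put $k=\max\operatorname{supp}\gamma$. If there is an atom at $k$, let $j=0$ and let $c$ be its mass. Otherwise define $j\ge1$ and $c\ne0$ by the behavior $c\,(k-y)^{j-1}/(j-1)!$ of the density as $y\uparrow k$.

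For $t\to\infty$ with $|\arg t|\le\pi/4$, Watson's lemma gives

$$\int e^{ty}\gamma(dy)\sim\Lambda_\gamma(t):=c\,t^{-j}e^{kt}.$$

The corresponding integral of absolute values is of the same order and concentrates at $y=k$. We may therefore insert (A1) under the integrals and evaluate the continuous factors at the edges. With $t=\sqrt p/(2\sqrt v)$ this yields

$$\mathcal L[\gamma]\sim\Omega(p,0)\,p^{-1/2}e^{-k^2/4}\,\Lambda_\gamma(\sqrt p),\tag{A2}$$

$$\mathcal K[\gamma,\gamma']\sim\Omega(p,0)\,\exp\Big[-\frac{(k-k')^2}{8(1-v)}-\frac{(k+k')^2}{16v}\Big]\Lambda_\gamma(t)\,\Lambda_{\gamma'}(t).\tag{A3}$$

The estimate of $\mathcal L_\sigma$ and Eq. (4.3) follow.

Since $\frac12<v_h<1$, the disc can be taken so small that $\operatorname{Re}[\sqrt p\,(v^{-1/2}-1)]$ and $\operatorname{Re}(\sqrt p-t)$ both exceed a positive multiple of $\sqrt{|p|}$. Let $V$ be not even.

*Different edges.* Suppose that the edges of $\gamma_+$ and $\gamma_-$ differ. In $\mathcal A$ the term with the larger $k$ dominates. If the $k$-s agree, the term with the smaller $j$ dominates. If only the $c$-s differ, $\mathcal A$ obeys (4.3) with $c=c_+-c_-$. Each alternative has the form (4.4).

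*Equal edges.* Suppose that both edges are $(k,j,c)$. The nonzero measure $\gamma_0=\gamma_+-\gamma_-$ has an edge $(k',j',c')$ with $k'<k$, or else with $k'=k$ and $j'>j$. By bilinearity and symmetry of $\mathcal K$,

$$\mathcal A=\frac{\mathcal K_-}{\mathcal L_+}\left[\frac{\mathcal K[\gamma_0,\gamma_++\gamma_-]}{\mathcal K_-}-\frac{\mathcal L[\gamma_0]}{\mathcal L_-}\right].$$

The prefactor obeys (4.3). By (A2) and (A3), the two terms in the bracket are asymptotic to

$$2E_1(v)\,\frac{c'}c\,t^{\,j-j'}e^{-(k-k')t}\qquad\text{and}\qquad E_2\,\frac{c'}c\,(\sqrt p)^{\,j-j'}e^{-(k-k')\sqrt p}.$$

Here $E_1$ is holomorphic without zeros, $E_2$ is a nonzero constant, and both equal $1$ if $k'=k$. If $k'<k$, the first term dominates. If $k'=k$, the ratio of the two terms tends to $2(2\sqrt v)^{j'-j}$, which differs from $1$ on a small disc. In both cases (4.4) holds. ∎

## Appendix B: A support theorem

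Lemma 3 is akin to Aoki's invertibility theorems for microdifferential operators of infinite order [18]. We give a direct proof. As in Wiman–Valiron theory, the idea is to find points near which $\hat\tau$ behaves like a single exponential.

Normalize the total variation of $\tau$ to $1$. The assumptions provide a constant $C$ such that, for large $|p|$,

$$e^{-C\sqrt{|p|}}\le|a(u,p)|\le e^{C\sqrt{|p|}},\qquad\Big|\frac{a(u',p)}{a(u,p)}\Big|\le Ce^{C\sqrt{|p|}\,|u-u'|}.\tag{B1}$$

Suppose that $I(p)=O(e^{-\eta p})$ on the real axis, with $\eta>0$.

*Step 1: decay off the real axis.* Take $p_1$ real and large. The function

$$I(p)\exp\big[\eta(1+i)p-2C\sqrt p\,\big]$$

is bounded on both sides of the sector $0\le\arg(p-p_1)\le\pi/4$, and it grows at most exponentially inside. By the Phragmén–Lindelöf principle it is bounded in the sector. The lower sector is treated in the same way. On the disc $|p-r|\le r/2$ we have $\operatorname{Re}p-|\operatorname{Im}p|\ge r/4$. Hence, for large real $r$,

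$$|I(p)|\le e^{-\eta r/5}\qquad\text{if }|p-r|\le r/2.\tag{B2}$$

*Step 2: choice of a point.* By (F), there is a sequence $r\to\infty$ with $\ln|\hat\tau(r)|=o(r)$. Fix $\epsilon\in(0,\delta^2)$ so small that

$$C\sum_{n\ge1}\big(e^{2C+1}\sqrt\epsilon\big)^n\le\tfrac12 .$$

Let $p_*$ maximize $\ln|\hat\tau(p)|-\epsilon|p-r|^2/r$ on the disc $|p-r|\le r/2$. Comparison with $p=r$, together with $|\hat\tau|\le1$, gives

$$p_*-r=o(r),\qquad|\hat\tau(p_*)|\ge e^{-o(r)}.$$

Put $u_*=-2\epsilon\,\overline{(p_*-r)}/r$, which tends to $0$. Maximality implies that

$$\big|e^{u_*w}\,\hat\tau(p_*+w)\big|\le|\hat\tau(p_*)|\;e^{\epsilon|w|^2/r}\qquad\text{for }|w|\le r/4 .$$

Up to sign, the derivatives at $w=0$ of the function on the left are

$$T_n=\int(u-u_*)^n\,e^{-p_*u}\,\tau(du).$$

For $1\le n\le\epsilon r/16$, Cauchy's estimate with radius $\sqrt{nr/\epsilon}$ yields

$$|T_n|\le n!\,e^n\Big(\frac\epsilon{nr}\Big)^{n/2}|\hat\tau(p_*)|.\tag{B3}$$

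*Step 3: expansion of the amplitude.* Write $a(u,p_*)=a(u_*,p_*)\sum_nb_n(u-u_*)^n$, so that

$$I(p_*)=a(u_*,p_*)\Big[\hat\tau(p_*)+\sum_{n\ge1}b_nT_n\Big].$$

For $n\le\epsilon r/16$, Cauchy's estimate with radius $\sqrt{n/r}$ and (B1) give

$$|b_n|\le Ce^{2C\sqrt n}\,(r/n)^{n/2}.$$

With (B3) and $n!\le n^n$, we obtain $|b_nT_n|\le C(e^{2C+1}\sqrt\epsilon)^n|\hat\tau(p_*)|$. These terms add up to at most $\frac12|\hat\tau(p_*)|$.

For $n>\epsilon r/16$ we use the radius $\delta/2$, together with $|T_n|\le(\delta/4)^n$. These terms add up to at most $2Ce^{C\delta\sqrt r}\,2^{-\epsilon r/16}$, which is exponentially small in $r$.

Therefore, for large $r$ in our sequence,

$$|I(p_*)|\ge\tfrac14\,|a(u_*,p_*)|\,|\hat\tau(p_*)|\ge e^{-o(r)}.$$

This contradicts (B2). ∎
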